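# How Many Membership Labels Does a High-Risk Treatment Effect Require? Statistical and Computational Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Under treatment-effect sufficiency, the effect in a high-risk population can be estimated without observing who belongs to it, provided a separate reference sample links membership to covariates. We study how many reference labels this takes. The membership score is logistic in $p$ covariates, treatment is randomized, outcomes are bounded, and both samples come from one population. The conditional effect is otherwise arbitrary.

With $m$ labels and $n$ participants, error of order $m^{-1/2}+(p/n)^{1/2}$ is attainable at fixed prevalence, so a large cohort makes the label requirement dimension-free. We prove that tractable estimators cannot match this for any polynomial $n$, even with standard Gaussian covariates and coefficients of bounded norm. Assuming subexponential hardness of learning with errors, no polynomial-time estimator has polynomially small worst-case error from $p(\log p)^{1-\varepsilon}$ labels. Without any hardness assumption, statistical-query estimators are not uniformly consistent with $p^{1-\varepsilon}$ labels.

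In the same Gaussian model we find the exact minimax error exponents at the critical scale $m\asymp p\log p$, for polynomial $n\ge m$, both for unrestricted and for statistical-query estimators. A polynomial-time estimator that deconvolves the logistic link comes arbitrarily close to the statistical-query exponent.

## 1. Introduction

The people most likely to benefit from a preventive treatment for Alzheimer's disease may be defined by a pathology that is costly to measure. Large cohorts record treatments, outcomes and many covariates, while amyloid status is known only in small imaging studies. Planning an analysis therefore means deciding how many people must be scanned.

Let $H$ indicate high-risk membership and let $Y(0),Y(1)$ be the potential outcomes. Within a prespecified subgroup, which we suppress from the notation, the group average treatment effect is
$$
\psi=E\{Y(1)-Y(0)\mid H=1\}.
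$$
Zhang, Zhao, Zeng and Wang (2026) consider two settings. In Setting I, $H$ is recorded together with the outcome. In Setting II, an analysis sample of size $n$ records covariates $X\in\mathbb R^p$, treatment and outcome, and a reference sample of size $m$ records $(X,H)$. Their risk-score-weighted (RSW) estimator fits a logistic score in the reference sample and uses it as a weight in the analysis sample. Their theory takes $p$ fixed, $m$ proportional to $n$, and a fixed basis for the effect. It leaves open the case of few labels, a large cohort and many covariates.

In a randomized Setting I study, a difference of means among the labelled positives has error of order $m^{-1/2}$ whatever $p$ is. Is the same true in Setting II, or must one buy enough labels to learn the score?

Earlier work treats neighbouring problems. Weighting by a membership probability is familiar from principal-score analysis (Ding and Lu, 2017). For a logistic propensity score and arbitrary outcome regressions, Su et al. (2023) show that inverse weighting needs about $p^2$ observations for root-$n$ accuracy, and they reduce this to about $p^{3/2}$ by debiasing. Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) reach sample sizes proportional to $p$ with Gaussian designs and a parametric outcome model. For an arbitrary bounded function under an isotropic Gaussian covariate shift, Adil and Błasiok (2025) obtain accuracy $\varepsilon$ efficiently from $O(p/\varepsilon^2)$ observations in each sample. Kim et al. (2022) avoid estimating a score by fitting an outcome predictor that is accurate against every candidate score. Verchand et al. (2026) give evidence of computational barriers when data are missing not at random. We know of no lower bound on the number of reference labels that a tractable estimator needs.

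We show that the answer depends on computation. This paper

- (i) reduces a standard lattice problem to Setting II, showing that polynomial-time estimators need nearly $p\log p$ labels for any polynomial accuracy if that problem is subexponentially hard;
- (ii) determines the exact error exponents at the scale $p\log p$, for unrestricted and for statistical-query estimators; and
- (iii) constructs a deconvolved RSW estimator that reaches the statistical-query threshold in polynomial time.

All three results concern randomized treatment, bounded outcomes, standard Gaussian covariates and a polynomially large cohort.

## 2. Methods

We observe $(X_i,A_i,Y_i)$, $i\le n$, and, independently, $(X_j,H_j)$, $j\le m$. Write $\sigma(t)=1/(1+e^{-t})$, let $|\cdot|$ be the Euclidean norm, and let $G$ be a standard normal variable. Limits are taken as $p\to\infty$.

### 2.1 Identification and assumptions

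**(A1) Bounded outcomes:** $Y=Y(A)$, with $Y(0),Y(1)\in[0,1]$.

**(A2) Randomization:** $A$ is a fair coin, independent of $(X,H,Y(0),Y(1))$.

**(A3) Logistic score:** both samples are i.i.d. from one population, in which $W=\Pr(H=1\mid X)=\sigma(\alpha+\beta^\top X)$.

**(A4) Treatment-effect sufficiency:** $E\{Y(1)-Y(0)\mid H,W\}=E\{Y(1)-Y(0)\mid W\}$.

Condition (A4) is the identifying assumption of Zhang et al. Put $\Gamma=(2A-1)(2Y-1)\in[-1,1]$. Then $\tau(X)=E(\Gamma\mid X)$ is the conditional treatment effect. Conditioning on $W$ gives
$$
\psi=E\{W\tau(X)\}/q,\qquad q=E(W).
$$
The theorems also use the following condition.

**(A5) Gaussian design:** $X\sim N(0,I_p)$, and $(\alpha,|\beta|)$ lies in a fixed, known rectangle $\mathcal K=[\alpha_-,\alpha_+]\times[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$.

Let $\mathcal M$ be the set of laws satisfying (A1)–(A5), and define
$$
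J(\alpha,\lambda)=E\sigma'(\alpha+\lambda G),\qquad J=\min_{\mathcal K}J(\alpha,\lambda).
$$
Thus $J$ is the smallest value of $E\{W(1-W)\}$ in the model. The error of an estimator is
$$
\operatorname{err}(\hat\psi)=\inf\Big\{t:\ \sup_{P\in\mathcal M}P(|\hat\psi-\psi|>t)\le 1/3\Big\}.
$$

### 2.2 Two notions of tractability

A *polynomial-time estimator* is any randomized algorithm whose running time is polynomial in $(p,m,n)$. As is usual for continuous lattice problems, we allow real arithmetic and Gaussian sampling.

For these estimators we assume the subexponential hardness of learning with errors (Regev, 2009), in the form of Assumption 2.3 of Diakonikolas, Kane and Ren (2023).

**(LWE)** For every $s<1$, learning with errors in dimension $\ell$, with polynomial modulus and noise width a large constant times $\sqrt\ell$, cannot be solved in time $2^{O(\ell^s)}$ with advantage $2^{-O(\ell^s)}$.

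A *query estimator* reads the whole reference sample and may compute without limit. It reaches the analysis population only through statistical queries (Kearns, 1998). It adaptively submits at most $\exp(\sqrt p)$ functions $g(X,A,Y)\in[-1,1]$, and for each it receives a number within $n^{-1/2}$ of $Eg$. Its error is taken in the worst case over valid answers. This models procedures that use the cohort through sample averages. Our bounds for query estimators need no hardness assumption.

### 2.3 A dimension-free benchmark

Split the analysis sample in half, and let $\mathbb P_1,\mathbb P_2$ denote averages over the two halves. Pool the covariates of the second half with the reference covariates, in random order, as $X'_1,\dots,X'_N$. Let $\mathcal F$ be the class of all logistic scores, and let $\hat t$ be the least-norm minimizer over $[-1,1]^N$ of
$$
D(t)=\sup_{f\in\mathcal F}\Big|\frac1N\sum_{k}t_kf(X'_k)-\mathbb P_1\{\Gamma f(X)\}\Big|.
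$$
Let $\hat\psi_0$ be the mean of $\hat t_k$ over the reference members with $H=1$, or zero if there are none.

**Proposition 1.** Under (A1)–(A4), for any unknown covariate distribution and a universal constant $C$,
$$
E|\hat\psi_0-\psi|\le Cq^{-1}\{m^{-1/2}+(p/n)^{1/2}\}.
$$

The idea of matching against all candidate scores is that of Kim et al. (2022), and we include the proposition for comparison. If $n\ge mp$, it gives the rate $m^{-1/2}$ even when $m$ is far smaller than $p$. However, evaluating $D$ requires a nonconvex search over all scores.

### 2.4 Three-step estimation

We now assume (A5). Fix $\delta\in(0,1)$ and put $v_0=(1+\delta)p/(Jm)$.

First, we estimate the score and the size of its estimation error. Define $\Psi(\alpha,\lambda)=(E\sigma(\alpha+\lambda G),\ \lambda J(\alpha,\lambda))$, and let $M(y)$ be a point of $\mathcal K$ whose image under $\Psi$ is nearest to $y$. Divide the reference sample into parts $R_0,R_1,R_2$ in the proportions $\delta/8$, $1-\delta/4$, $\delta/8$.

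- On $R_0$, let $\tilde q,\tilde\mu$ be the means of $H$ and $HX$. Put $(\tilde\alpha,\tilde\lambda)=M(\tilde q,|\tilde\mu|)$, $\tilde\beta=\tilde\lambda\tilde\mu/|\tilde\mu|$ and $\tilde W(x)=\sigma(\tilde\alpha+\tilde\beta^\top x)$.
- On $R_1$, let $\hat\mu$ be $J(\tilde\alpha,\tilde\lambda)\tilde\beta$ plus the mean of $X\{H-\tilde W(X)\}$. Put $\hat u=\hat\mu/|\hat\mu|$.
- On $R_2$, let $\bar q$ be the mean of $H$, and let $\hat\nu^2$ be the positive part of the mean of $H_jH_kX_j^\top X_k$ over $j\ne k$. Put $(\hat\alpha,\hat\lambda)=M(\bar q,\hat\nu)$. Let $\hat\rho$ be the mean of $H\hat u^\top X/\hat\nu$, clipped to $[1/2,1]$.

Undefined ratios may be given any fixed admissible value. Set
$$
\hat\beta=(\hat\lambda/\hat\rho)\hat u,\qquad \hat v=\min\{v_0,\ \hat\lambda^2(\hat\rho^{-2}-1)\}.
$$

Second, we deconvolve the link. The logistic function has the classical representation
$$
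\sigma(t)=\frac12+\int_0^\infty\frac{\sin(\xi t)}{\sinh(\pi\xi)}\,d\xi. \tag{1}
$$
The error in $\hat\beta$ acts on $\hat\beta^\top X$ like Gaussian measurement error of variance about $\hat v$. We undo its effect up to a cutoff frequency:
$$
\hat W(x)=\frac12+\int_0^\omega e^{\hat v\xi^2/2}\,\frac{\sin\{\xi(\hat\alpha+\hat\beta^\top x)\}}{\sinh(\pi\xi)}\,d\xi,
\qquad \omega=\Big(\frac{b'\log p}{v_0}\Big)^{1/2}. \tag{2}
$$
Corrections of this kind come from the measurement-error literature (Stefanski, 1989; Stefanski and Carroll, 1990). Koltchinskii and Zhilova (2021) develop related bias reduction for functionals of a high-dimensional Gaussian mean.

Third, we aggregate. With $\mathbb P_R$ the average over the reference sample and $\tilde\tau$ a working effect function, define
$$
\hat\psi=\frac{\mathbb P_R\{H\tilde\tau(X)\}+\mathbb P_2[\hat W(X)\{\Gamma-\tilde\tau(X)\}]}{\mathbb P_RH}. \tag{3}
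$$
When $n=p^{b+o(1)}$ we use two versions.

- The *deconvolved RSW estimator* takes $\tilde\tau=0$ and $b'=b$. It runs in polynomial time, since $M$ and the one-dimensional integrals can be computed on grids. It can also be implemented with one statistical query.
- The *augmented estimator* takes $b'=1$. Its $\tilde\tau$ minimizes, to within $1/n$,
$$
\sup_{|\theta|\le\lambda_+p}\big|E\{g(X)e^{i\theta^\top X}\}-\mathbb P_1(\Gamma e^{i\theta^\top X})\big|
$$
over a countable $L^2$-dense subset of the real functions with $|g|\le1$. We do not bound its running time.

### 2.5 Main results

**Theorem 1 (Tractable estimators need many labels).** Suppose (A1)–(A5) hold and $n=\lceil p^b\rceil$ for any fixed $b>0$.

(a) Assume (LWE). Let $m=\lceil p(\log p)^\gamma\rceil$ with $0\le\gamma<1$, and let $\varepsilon>0$. No polynomial-time estimator satisfies
$$
\operatorname{err}(\hat\psi)\le\exp\{-(\log p)^{(1+\gamma)/2+\varepsilon}\}
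$$
for all large $p$. In particular, none has error $O(p^{-a})$ for any $a>0$.

(b) Let $m\le p^{1-\varepsilon}$ with $\varepsilon>0$. There is $c=c(b,\varepsilon,\mathcal K)>0$ such that, for all large $p$, every query estimator has $\operatorname{err}(\hat\psi)\ge c$.

Part (a) also covers smaller samples, because data can be discarded. In the laws used for both parts, the outcomes are binary and independent of $H$ given $X$, and the effect is a function of $W$ alone. In part (a), each derivative of that function with respect to $\operatorname{logit}W$ tends to zero uniformly.

Periodic functions of a hidden direction are known to be hard to learn (Song, Zadik and Bruna, 2021; Diakonikolas et al., 2023). Those results do not apply directly, because with $m\gg p$ labels the direction $\beta$ is consistently estimable in polynomial time. Lemma 5 overcomes this by generating a reference sample that is compatible with a secret unknown to the simulator.

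**Theorem 2 (Exact exponents at the critical scale).** Suppose (A1)–(A5) hold, $n\ge m$, and
$$
\frac{m}{p\log p}\to\kappa\in(0,\infty),\qquad \frac{\log n}{\log p}\to b\in[1,\infty).
$$
Define
$$
e_{\rm all}=\frac{b-1}{2}+\pi\sqrt{J\kappa},\qquad e_{\rm query}=\pi\sqrt{bJ\kappa}.
$$
Then
$$
\inf_{\text{all }\hat\psi}\operatorname{err}(\hat\psi)=p^{-\min(1/2,\,e_{\rm all})+o(1)},\qquad
\inf_{\text{query }\hat\psi}\operatorname{err}(\hat\psi)=p^{-\min(1/2,\,e_{\rm query})+o(1)}.
$$
As $\delta\downarrow0$, the augmented estimator approaches the first exponent. The deconvolved RSW estimator approaches the second, whether it is computed from the data or from a query. If the corresponding $e_{\rm all}$ or $e_{\rm query}$ exceeds $1/2$ and $\delta$ is small enough, then $\hat\psi-\psi=O_p(m^{-1/2})$ uniformly over $\mathcal M$.

The constant $\pi$ is the distance from the real line to the nearest pole of the logistic function.

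### 2.6 Comparison of label requirements

**Corollary 1.** Suppose (A1)–(A5) hold, $n=\lceil p^b\rceil$ with $b\ge2$, and $0<a<1/2$. The number of labels required for error at most $p^{-a}$ is as follows.

| Estimators | Labels |
|---|---|
| Unrestricted | Of order $p^{2a}$ |
| Query | $\{1+o(1)\}\,a^2p\log p/(\pi^2bJ)$ |
| Polynomial time | $O(p\log p)$ suffice; under (LWE), $p(\log p)^{\gamma}$ do not, for any $\gamma<1$ |

Theorem 2 also locates the onset of the rate $m^{-1/2}$. It is attainable above, and unattainable below, the respective thresholds
$$
\kappa_{\rm all}=\frac{(2-b)_+^2}{4\pi^2J},\qquad \kappa_{\rm query}=\frac{1}{4\pi^2bJ}.
$$
When $n\asymp m$, as in Zhang et al., the two coincide, and the critical dimension is $p\sim4\pi^2Jm/\log m$. They separate for every $b>1$. At $b=2$ the unrestricted threshold has fallen to zero, while the query threshold has only halved.

## 3. Discussion

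With unlimited computation, a large cohort can replace almost all the labels needed to learn a risk score. In the Gaussian model studied here, tractable estimators cannot make that substitution. The barrier arises because membership and outcome are recorded on different people. Scanning $m$ members of the randomized cohort itself gives the rate $m^{-1/2}$ by a difference of means.

The results have several limitations. They are asymptotic and worst-case over effect functions, and a correct low-dimensional effect model can reduce the label requirement. The lower bounds extend to every model containing $\mathcal M$, including observational studies, but our analysis of (3) uses the known Gaussian design. The exact computational constant is proved only for query estimators. For general polynomial-time estimators a factor $(\log p)^{o(1)}$ remains. We have not treated attainment of the rate $m^{-1/2}$ exactly at the thresholds, limiting distributions, or finite-sample performance.

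---

# Supplementary Material

## A. Theoretical results

Constants $c,C>0$ may depend on $\mathcal K$ and on other fixed quantities, but not on $p$. Stochastic orders in the upper bounds are uniform over $\mathcal M$. "With high probability" means with probability tending to one.

### A.1 Proof of Proposition 1

The class $\mathcal F$ is VC-subgraph with index at most $p+3$. Multiplication by a fixed function bounded by one does not increase its $L^2$ covering numbers. By Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996), both $\mathbb P_1(\Gamma f)$ and $N^{-1}\sum_k\tau(X_k')f(X_k')$ approximate $E(\tau f)$ uniformly over $\mathcal F$, with expected error at most $C(p/n)^{1/2}$.

The vector $(\tau(X_k'))_k$ is feasible, so $ED(\hat t)\le C(p/n)^{1/2}$. Since $W\in\mathcal F$,
$$
E\Big|N^{-1}\sum_k\hat t_kW(X'_k)-q\psi\Big|\le C(p/n)^{1/2}.
$$
Condition on the first half-sample and the ordered pool, which fixes $\hat t$. The reference positions form a uniformly random $m$-subset, and their labels are independent Bernoulli variables with means $W(X_k')$. Hence $S=m^{-1}\sum_{\rm ref}\hat t_kH_k$ has conditional mean $N^{-1}\sum_k\hat t_kW(X'_k)$ and conditional variance at most $2/m$.

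Finally, $|\hat\psi_0|\le1$ and $q(\hat\psi_0-\psi)=(q-\mathbb P_RH)\hat\psi_0+S-q\psi$. ∎

### A.2 Proof of the upper bounds in Theorem 2

**Lemma 1.** Write $\hat\beta=\hat c\beta+w$ with $w\perp\beta$. In the regime of Theorem 2:

1. $|\hat\alpha-\alpha|+|\hat c-1|+\big|\hat v-|w|^2\big|=O_p(m^{-1/2})$;
2. $|w|^2\le v_0$ with high probability;
3. given $(\hat\alpha,\hat c,\hat v,|w|)$, the vector $w$ is uniform on its sphere in $\beta^\perp$.

*Proof.* Put $\lambda=|\beta|$, $J_P=J(\alpha,\lambda)$ and $\mu=E(HX)$. Stein's identity gives $\mu=J_P\beta$, so $\Psi(\alpha,\lambda)=(q,|\mu|)$. The map $\Psi$ is the gradient of $E\log(1+e^{\alpha+\lambda G})$, whose Hessian is uniformly positive definite on the convex set $\mathcal K$. Therefore
$$
|M(y)-(\alpha,\lambda)|\le C|y-(q,|\mu|)|.
$$
Since $E|\tilde\mu-\mu|^2=O(p/m)\to0$, it follows that $\|\tilde W-W\|_2=o_p(1)$.

Condition on $R_0$ and let $m_1=|R_1|$. Then $\hat\mu-\mu$ is the mean of $m_1$ independent copies of $Z$, the centred version of $X\{H-\tilde W(X)\}$. We have
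$$
E|Z|^2=p\{J_P+\|\tilde W-W\|_2^2\}+O(\sqrt p),\qquad E|Z|^4\le Cp^2,\qquad \operatorname{Cov}(Z)\preceq I.
$$
Separating diagonal and off-diagonal terms gives $\operatorname{Var}(|\hat\mu-\mu|^2)\le C(p^2/m^3+p/m^2)$. Thus $|\hat\mu-\mu|^2=\{J_P+o_p(1)\}p/m_1$. It follows that $\rho=\hat u^\top\beta/\lambda$ tends to one in probability, and
$$
1-\rho^2\le\{1+o_p(1)\}\frac{p}{m_1J_P\lambda^2}.
$$

On $R_2$, the U-statistic defining $\hat\nu^2$ has mean $|\mu|^2$ and variance $O(1/m+p/m^2)$. The mean of $H\hat u^\top X$ has conditional expectation $\rho|\mu|$ and conditional variance $O(1/m)$. Because $|\mu|$ is bounded below, $(\hat\alpha,\hat\lambda,\hat\rho)-(\alpha,\lambda,\rho)=O_p(m^{-1/2})$.

Now $\hat c=\hat\lambda\rho/(\lambda\hat\rho)$ and $|w|^2=\hat\lambda^2(1-\rho^2)/\hat\rho^2$. Claim 2 follows from $J_P\ge J$ and $(1-\delta/4)^{-1}<1+\delta$. Claim 1 follows because truncation at $v_0$ cannot increase $|\hat v-|w|^2|$ on the event in claim 2.

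An orthogonal map fixing $\beta$, applied to all reference covariates, preserves the law of the sample. It rotates $w$ and leaves $(\hat\alpha,\hat c,\hat v)$ unchanged. This proves claim 3. ∎

**Lemma 2.** Let $U\sim N(0,I_d)$, let $g$ be complex-valued with $E|g(U)|^2\le1$, and let $\zeta$ be uniform on the unit sphere. For $0\le t\le d^{1/4}/2$,
$$
\big\|e^{t^2/2}E_U\{g(U)e^{it\zeta^\top U}\}-Eg(U)\big\|_{L^2(\zeta)}\le C(t+t^2)d^{-1/2}.
$$

*Proof.* Let $h_k$ be the orthonormal Hermite polynomials and put $(T_kg)(\zeta)=E_U\{g(U)h_k(\zeta^\top U)\}$. By the generating function, the expression inside the norm equals $\sum_{k\ge1}(it)^k(k!)^{-1/2}T_kg$.

The operator $T_kT_k^*$ has kernel $(\zeta^\top\zeta')^k$. For $k=1$ its norm is $1/d$. For $k\ge2$ its norm is at most its Hilbert–Schmidt norm, which is
$$
\{E(\zeta^\top\zeta')^{2k}\}^{1/2}\le(2^kk!/d^k)^{1/2}.
$$
The series therefore has norm at most $td^{-1/2}+\sum_{k\ge2}\{t(2/d)^{1/4}\}^k$. ∎

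**Step 1: Bias.** Condition on the first half of the analysis sample and put $\Delta=\tau-\tilde\tau$, so that $|\Delta|\le2$. Define
$$
\|\Delta\|_*=\sup_{|\theta|\le\lambda_+p}|E(\Delta e^{i\theta^\top X})|,\qquad
F_\xi(a,c,w)=e^{|w|^2\xi^2/2}E_X\big[\Delta(X)e^{i\xi\{a+(c\beta+w)^\top X\}}\big].
$$
By (1) and (2),
$$
E_X\{\Delta(\hat W-W)\}=\operatorname{Im}\int_0^\omega\frac{e^{(\hat v-|w|^2)\xi^2/2}F_\xi(\hat\alpha,\hat c,w)-F_\xi(\alpha,1,0)}{\sinh\pi\xi}\,d\xi-\operatorname{Im}\int_\omega^\infty\frac{F_\xi(\alpha,1,0)}{\sinh\pi\xi}\,d\xi .
$$
Splitting at $\xi=p$ bounds the second integral by $Ce^{-\pi\omega}\|\Delta\|_*+Ce^{-\pi p}$.

For the first integral, condition on $(\hat\alpha,\hat c,\hat v,|w|)$. Work on the event that $|w|^2\le v_0$ and the errors in claim 1 of Lemma 1 are at most $C_0m^{-1/2}$. Its probability is arbitrarily close to one for large $C_0$ and $p$.

Apply Lemma 2 on $\beta^\perp$ with $t=\xi|w|$, taking $2g$ to be the conditional mean of $\Delta e^{i\xi(\hat\alpha+\hat c\beta^\top X)}$ given the projection of $X$ on $\beta^\perp$. This is allowed because $\omega=O(\log p)$. Since $|w|p^{-1/2}\le Cm^{-1/2}$,
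$$
E_w|F_\xi(\hat\alpha,\hat c,w)-F_\xi(\hat\alpha,\hat c,0)|\le C(\xi+\xi^2)m^{-1/2}.
$$
Also $|F_\xi(\hat\alpha,\hat c,0)|\le2$, and for $\xi\le\omega$,
$$
|F_\xi(\hat\alpha,\hat c,0)-F_\xi(\alpha,1,0)|\le CC_0\xi m^{-1/2},\qquad |e^{(\hat v-|w|^2)\xi^2/2}-1|\le C_0\xi^2m^{-1/2}.
$$
The function $(\xi+\xi^2)/\sinh\pi\xi$ is integrable on $(0,\infty)$. Hence
$$
|E_X\{\Delta(\hat W-W)\}|\le O_p(m^{-1/2})+Ce^{-\pi\omega}\|\Delta\|_*. \tag{4}
$$

**Step 2: Size of the weights.** The part of the integral in (2) over $[0,1]$ is bounded uniformly in $x$, because it differs by a bounded amount from $\pi^{-1}$ times a sine integral. For $\xi\ge1$ the integrand is at most $C\exp(v_0\xi^2/2-\pi\xi)$ in absolute value. This exponent is at most $-\pi\xi/2$ for $\xi\le\pi/v_0$, and it increases afterwards. Thus
$$
\sup_x|\hat W(x)|\le B:=C(1+\omega p^{b'/2}e^{-\pi\omega}).
$$

**Step 3: Combination.** The two reference averages in (3) have sampling error $O_p(m^{-1/2})$. The average $\mathbb P_2$ has conditional sampling error $O_p(Bn^{-1/2})$. When $\tilde\tau=0$, the query $\hat W\Gamma/B$ gives the same bound. Using (4) and $n\ge m$,
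$$
\hat\psi-\psi=O_p\big[m^{-1/2}+e^{-\pi\omega}\{\|\Delta\|_*+\omega p^{b'/2}n^{-1/2}\}\big],\qquad
\frac{\omega}{\log p}\to\Big(\frac{b'J\kappa}{1+\delta}\Big)^{1/2}.
$$
For the deconvolved RSW estimator, $\|\Delta\|_*\le1$ and $b'=b$, so the term in braces is at most $p^{o(1)}$.

For the augmented estimator,
$$
\|\Delta\|_*\le\frac1n+2\sup_{|\theta|\le\lambda_+p}|(\mathbb P_1-E)(\Gamma e^{i\theta^\top X})|=O_p\{(p\log p/n)^{1/2}\}.
$$
To obtain the last bound, apply Hoeffding's inequality on a net of mesh $1/(np)$ with at most $(Cnp^2)^p$ points. The process has Lipschitz constant $O_p(\sqrt p)$, so the discretization error is negligible. With $b'=1$, the term in braces is therefore $O_p(p^{-(b-1)/2+o(1)})$.

Taking $\delta$ small gives all the upper bounds. ∎

### A.3 Tools for the lower bounds

Given $|\tau|\le1$, draw $Y(a)\sim\text{Bernoulli}[\{1+(2a-1)\tau(X)\}/2]$, independently of $H$ given $X$. Condition (A4) holds because $H$ and $X$ are independent given $W$. An analysis observation is equivalent to $(X,A,\Gamma)$. Its density relative to the law with $\tau=0$ is $1+\Gamma\tau(X)$. All lower bounds use these laws.

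We repeatedly use the following fact. Suppose a gap of length $\Delta_0$ separates the values of $\psi$ under two priors on $\mathcal M$, and the two resulting laws of $\hat\psi$ are at total variation distance less than $1/3$. Then $\operatorname{err}(\hat\psi)\ge\Delta_0/2$.

Throughout, $\alpha\in[\alpha_-,\alpha_+]$ and $\lambda_0\in(\lambda_-,\lambda_+)$ are fixed.

**The parametric bound.** Take $\tau(x)=\sin x_2$ and $\beta=(\lambda_0,\pm c_0m^{-1/2},0,\dots,0)$. The two analysis laws coincide, and the reference samples have Kullback–Leibler divergence at most $c_0^2/2$. The derivative of $\psi$ in $\beta_2$ at zero is $J(\alpha,\lambda_0)e^{-1/2}/q>0$. Taking $c_0$ small gives
$$
\operatorname{err}(\hat\psi)\ge cm^{-1/2} \tag{5}
$$
for all estimators and all query estimators.

**Lemma 3.** Let $\phi=\pi\alpha/\lambda_0^2$ and $s_\beta(x)=\sin\{\omega(\alpha+\beta^\top x)-\phi\}$. For $|\beta|$ in a fixed neighbourhood of $\lambda_0$ and all large $\omega$,
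$$
E\{Ws_\beta(X)\}\ge ce^{-\pi\omega}.
$$

*Proof.* Let $f$ be the $N(\alpha,|\beta|^2)$ density, extended to $\mathbb C$. Move the contour in $\int\sigma(t)e^{i\omega t}f(t)\,dt$ to the line $\operatorname{Im}t=2\pi$, on which $|\sigma|\le1$. The only pole crossed is $i\pi$, where $\sigma$ has residue one. The integral therefore equals
$$
2\pi i\,e^{-\pi\omega}f(i\pi)+O(e^{-2\pi\omega}).
$$
The argument of $f(i\pi)$ is $\pi\alpha/|\beta|^2$, which is close to $\phi$. Multiply by $e^{-i\phi}$ and take imaginary parts. ∎

The next lemma is a conditional form of the pairwise-correlation argument of Feldman et al. (2017).

**Lemma 4.** Let $n$ be at most polynomial in $p$. Let $\beta$ have a prior, let $|\tau_\beta|\le1$, and let $\mathcal D$ be a random element that includes the reference sample. Let $\beta,\beta'$ be independent draws from the conditional law given $\mathcal D$. Suppose that, with high probability,
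$$
\Pr\{|E_X(\tau_\beta\tau_{\beta'})|>1/(2n)\mid\mathcal D\}\le\exp(-p^{2/3}).
$$
Then every query estimator can be given valid answers such that its outputs under $\tau=0$ and $\tau=\tau_\beta$ agree with high probability.

*Proof.* Fix such a $\mathcal D$ and the estimator's internal randomness. Answer each query $g$ by its mean $E_0g$ under $\tau=0$. This fixes the sequence of queries.

Under $\tau_\beta$, the mean of $g$ changes by $E_X(\bar g\tau_\beta)$, where $\bar g=E_0(\Gamma g\mid X)$ is bounded by one. Let $S$ be the set of $\beta$ for which this change exceeds $n^{-1/2}$, and let $\eta$ be its conditional probability. If $\eta>0$, Cauchy–Schwarz gives
$$
\frac1n\le\|E(\tau_\beta\mid\mathcal D,S)\|_2^2\le\frac1{2n}+\frac{\exp(-p^{2/3})}{\eta^2}.
$$
So $\eta\le\sqrt{2n}\exp(-p^{2/3}/2)$. The same holds for changes below $-n^{-1/2}$. By a union bound over $\exp(\sqrt p)$ queries, all the answers are valid under $\tau_\beta$ with high probability. ∎

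### A.4 Proof of the lower bounds in Theorem 2

Fix $\delta\in(0,1)$ and choose $(\alpha,\lambda_0)$ with $J(\alpha,\lambda_0)<(1+\delta)J$. Let $\beta=(\lambda_0,\theta)$ with $\theta\sim N(0,\rho_0^2I_{p-1}/p)$, where $\rho_0$ is a small constant. Let $e^{-V(\theta)}$ be the posterior density given the reference sample, and put $\Lambda=(1+2\delta)Jm$.

**Step 1: Posterior curvature.** We show that, with high probability,
$$
\nabla^2V(\theta)\preceq\Lambda I\quad\text{for all }|\theta|\le3\rho_0. \tag{6}
$$
Write $X_j=(X_{j1},U_j)$ and $T_j=\alpha+\lambda_0X_{j1}$. Then
$$
\nabla^2V=p\rho_0^{-2}I+\sum_j\sigma'(T_j+\theta^\top U_j)U_jU_j^\top .
$$
For any $\eta\in(0,1)$,
$$
\sigma'(T_j+\theta^\top U_j)\le\sigma'(T_j)+\eta+1\{|\theta^\top U_j|>\eta\}.
$$
For fixed weights $a_j\in[0,1]$, Chevet's inequality and Gaussian concentration give
$$
\Big\|\sum_ja_jU_jU_j^\top\Big\|^{1/2}\le\Big(\sum_ja_j\Big)^{1/2}+\sqrt p+z
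$$
with probability at least $1-e^{-z^2/2}$.

The weights $\sigma'(T_j)$ are independent of the $U_j$ and $p=o(m)$, so they contribute at most $\{J(\alpha,\lambda_0)+o_p(1)\}m$. Unit weights contribute at most $2m$ with high probability. Consequently, if $18\rho_0^2\le\eta^3$, then for every $|\theta|\le3\rho_0$ at most $\eta m$ indices have $|\theta^\top U_j|>\eta$.

There are at most $\exp\{\eta m\log(e/\eta)\}$ index sets of that size. A union bound with $z^2=4\eta m\log(e/\eta)$ shows that each contributes at most $C\eta\log(e/\eta)m$. Choosing $\eta$ and then $\rho_0$ small proves (6).

**Step 2: Two posterior draws are far apart.** Let $\theta,\theta'$ be independent posterior draws. Write $\bar\theta=(\theta+\theta')/2$ and $\theta-\theta'=r\zeta$ with $r\ge0$ and $|\zeta|=1$. Given $(\bar\theta,\zeta)$, the density of $r$ is proportional to
$$
r^{p-2}e^{-\Lambda r^2/4}e^{k(r)},\qquad k(r)=\Lambda r^2/4-V(\bar\theta+r\zeta/2)-V(\bar\theta-r\zeta/2).
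$$
If $|\bar\theta|\le2\rho_0$, then by (6) the even function $k$ is convex on $[-2\rho_0,2\rho_0]$. It is therefore nondecreasing on $[0,2\rho_0]$.

Let $Q^2=(2/\Lambda)\chi^2_{p-1}$ and $t^2=2(1-\delta)p/\Lambda$, and note that $t\to0$. Monotonicity of $k$ and the chi-squared tail bound give
$$
\Pr(r\le t\mid\bar\theta,\zeta)\le\frac{\Pr(Q\le t)}{\Pr(t<Q\le2\rho_0)}\le Ce^{-cp}.
$$

Now restrict the prior to $|\theta|\le2\rho_0$. This removes prior mass $o(1)$, so with high probability it removes less than half the posterior mass. For small $\rho_0$ the restricted prior is supported in $\mathcal M$, Lemma 3 applies, and $|\beta+\beta'|\ge|\beta-\beta'|$ on its support. With high probability, two draws from the restricted posterior satisfy $|\beta-\beta'|>t$ except with conditional probability $Ce^{-cp}$.

The product formula for sines gives $|E_X(s_\beta s_{\beta'})|\le\exp(-\omega^2|\beta-\beta'|^2/2)$. Define $\omega$ by $\omega^2t^2/2=b'\log p$. Then
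$$
\frac\omega{\log p}\to\Big(b'J\kappa\,\frac{1+2\delta}{1-\delta}\Big)^{1/2},
$$
and with high probability
$$
\Pr\{|E_X(s_\beta s_{\beta'})|>p^{-b'}\mid\text{reference sample}\}\le Ce^{-cp}. \tag{7}
$$

**Step 3: Unrestricted estimators.** Take $b'=1$. Compare $\tau=0$ with $\tau=a_ps_\beta$, where $a_p^2=p^{1-\delta}/n\le1$. The reference sample has the same law under both. Given that sample, the chi-squared divergence between the two laws of the analysis sample is
$$
E_{\beta,\beta'}\{1+a_p^2E_X(s_\beta s_{\beta'})\}^n-1\le\exp(p^{-\delta})-1+C\exp(p^{1-\delta}-cp)\to0,
$$
on the event in (7). The total variation distance between the full experiments therefore tends to zero. By Lemma 3, $\operatorname{err}(\hat\psi)\ge ca_pe^{-\pi\omega}$.

**Step 4: Query estimators.** Take $b'=b+\delta$ and $\tau_\beta=s_\beta$. Since $p^{-b'}\le1/(2n)$ eventually, (7) verifies the condition of Lemma 4. Lemma 3 then gives $\operatorname{err}(\hat\psi)\ge ce^{-\pi\omega}$.

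Let $\delta\downarrow0$ in Steps 3 and 4, and combine with (5). This completes the proof of Theorem 2. ∎

### A.5 Proof of Theorem 1(a)

We use the following consequence of Proposition 2.4 of Diakonikolas et al. (2023), which builds on Bruna et al. (2021) and Gupte et al. (2022).

**Continuous LWE.** Assume (LWE) and fix $\delta>0$. There are frequencies $\Omega_d\asymp(\log d)^{1/2+\delta}$ such that no polynomial-time algorithm, given polynomially many independent pairs $(U,\Theta)$ with $U\sim N(0,I_d)$, distinguishes the following cases with constant advantage for all large $d$.

- *Null:* $\Theta$ is uniform on $[0,2\pi)$ and independent of $U$.
- *Planted:* $\Theta=\Omega_du^\top U+\sqrt{2\pi}\,G \pmod{2\pi}$. Here $u$ is a uniform unit vector common to all pairs, and $G$ is drawn afresh for each pair.

To obtain this form, take $k=\lceil(\log d)^{2\delta}\rceil$ in their proposition, set the noise width equal to the period $T$, and rescale so that $\Omega_d=\sqrt{2\pi}/T$.

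The main step is to simulate labels without knowing $u$. The last part of the proof splits a Gaussian vector into two independent pieces, a device familiar from lattice reductions such as that of Brakerski and Döttling (2020).

**Lemma 5.** Fix an integer $L\ge1$, and let $p=4d\le m$ with $m$ polynomial in $p$. Let $\beta\sim N(0,\lambda_0^2I_p/p)$, and let $R$ be a reference sample of size $m$ generated from $(\alpha,\beta)$. There is $c_L>0$ such that the following holds with $r^2=c_L(p/m)^{1+1/L}$.

In polynomial time one can sample $(R',\beta_0,O)$, where $O$ is a $p\times d$ matrix with orthonormal columns, so that for an independent uniform unit vector $u\in\mathbb R^d$, the pair $(R',\beta_0+rOu)$ is within total variation distance $o(1)$ of $(R,\beta)$.

*Proof.* **Step 1: A mixture representation of the link.** For $h\in[0,1]$ define
$$
K_h(t)=\sum_{l=0}^{L-1}\frac{(-h/2)^l}{l!}\sigma^{(2l)}(t),\qquad \bar K_h(t)=EK_h(t+\sqrt h\,G).
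$$
Each derivative $\sigma^{(j)}$, $j\ge1$, equals $\sigma'$ times a polynomial in $\sigma$. Also $\sigma'(t+z)\le e^{|z|}\sigma'(t)$. By the heat equation, the derivative in $h$ telescopes:
$$
\partial_h\bar K_h(t)=\frac{(-h/2)^{L-1}}{2(L-1)!}E\sigma^{(2L)}(t+\sqrt h\,G).
$$
Hence $|K_h-\sigma|\le Ch\sigma'$ and $|\bar K_h-\sigma|\le Ch^L\sigma'$.

Put $\eta=p/(4m)$ and $h=c\eta^{1/L}$ with $c$ small. Since $\sigma'\le\min(\sigma,1-\sigma)$, both $K_h$ and
$$
K^*=\sigma+\eta^{-1}(1-\eta)(\sigma-\bar K_h)
$$
take values in $[0,1]$. By construction,
$$
\sigma=(1-\eta)\bar K_h+\eta K^*. \tag{8}
$$

**Step 2: Labels from linear measurements.** Draw $\beta$, the covariates $X_j$, and independent $B_j\sim\text{Bernoulli}(\eta)$.

- If $B_j=0$, put $V_j=\alpha+\beta^\top X_j+\sqrt h\,G_j$ and draw $H_j\sim\text{Bernoulli}\{K_h(V_j)\}$.
- If $B_j=1$, put $V_j=\alpha+\beta^\top X_j$ and draw $H_j\sim\text{Bernoulli}\{K^*(V_j)\}$.

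By (8), $R'=(X_j,H_j)_j$ and $\beta$ have exactly the law of $(R,\beta)$. Computing $K^*$ to accuracy $m^{-2}$ changes this law by $o(1)$.

Let $\mathcal D=(X_j,B_j,V_j,H_j)_j$. Given the other components of $\mathcal D$, the labels are independent of $\beta$. The law of $\beta$ given $\mathcal D$ is therefore an explicit Gaussian. It is supported on a translate of $\mathcal E=\{X_j:B_j=1\}^\perp$, and its precision is the compression to $\mathcal E$ of
$$
p\lambda_0^{-2}I+h^{-1}\sum_{j:B_j=0}X_jX_j^\top .
$$
With high probability $\dim\mathcal E\ge p/2$ and $\|\sum_jX_jX_j^\top\|\le9m$. On this event the conditional covariance dominates $s^2\Pi_{\mathcal E}$, where $s^2=h/(Cm)$ and $\Pi_{\mathcal E}$ is the projection on $\mathcal E$.

**Step 3: Inserting the secret.** Replacing $\beta$ by a fresh draw from its conditional law preserves the joint law with $\mathcal D$. Such a draw can be written as $\beta_1+w$, where $w\sim N(0,s^2\Pi_{\mathcal E})$ and $\beta_1$ is an independent Gaussian vector.

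Put $r^2=s^2p/4$, which has the stated form. Sample $\beta_1$ and a length $\ell$ with the law of $|w|$. Then $\ell\ge r$ with high probability. Independently sample a uniformly distributed orthonormal $(d+1)$-frame $(e,O)$ in $\mathcal E$.

For every unit $u$, the vector $(\ell^2-r^2)^{1/2}e+rOu$ is uniform on the sphere of radius $\ell$ in $\mathcal E$, so it can stand for $w$. Set $\beta_0=\beta_1+(\ell^2-r^2)^{1/2}e$. On the exceptional events, output any fixed $\beta_0$ and $O$. ∎

**The reduction.** Put $\varepsilon_p=\exp\{-(\log p)^{(1+\gamma)/2+\varepsilon}\}$, and suppose a polynomial-time estimator has error at most $\varepsilon_p$ for all large $p$.

Given continuous LWE pairs $(U_i,\Theta_i)$, $i\le n$, set $p=4d$ and run the sampler of Lemma 5. Let $\omega=\Omega_d/r$. Then $\omega\to\infty$ and, for $\delta$ small and $L$ large,
$$
\omega\le C(\log p)^{1/2+\delta+\gamma(1+1/L)/2}=o\{(\log p)^{(1+\gamma)/2+\varepsilon}\}.
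$$
With independent $Z_i\sim N(0,I_p)$, put $X_i=OU_i+(I-OO^\top)Z_i$. Draw $\Gamma_i\in\{-1,1\}$ with mean
$$
e^{-\omega}\sin\{\Theta_i+\omega(\alpha+\beta_0^\top X_i)-\phi\}.
$$
Draw a fair coin $A_i$, and recover $Y_i$ from $(A_i,\Gamma_i)$. Run the estimator on these data and $R'$.

Condition on $(R',\beta_0,O,u)$ and write $\beta=\beta_0+rOu$; in the null case $u$ is an independent dummy variable. The analysis observations are then i.i.d. with $X_i\sim N(0,I_p)$.

In the null case their effect function is $\tau=0$. In the planted case, $\Omega_du^\top U_i=\omega(rOu)^\top X_i$, and averaging over the noise in $\Theta_i$ gives $\tau=e^{-\omega-\pi}s_\beta$. In both cases the analysis law depends on the conditioning variables only through $\beta$.

Since $|\beta|\to\lambda_0$ in probability, Lemma 5 shows that the estimator's input is within total variation distance $o(1)$ of a mixture over $\mathcal M$. In the null case $\psi=0$. In the planted case, Lemma 3 gives
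$$
\psi\ge ce^{-(1+\pi)\omega}>4\varepsilon_p
$$
with high probability. Declaring "planted" when $\hat\psi>2\varepsilon_p$ therefore has advantage at least $1/3-o(1)$. This contradicts the hardness of continuous LWE. ∎

### A.6 Proof of Theorem 1(b)

Choose an integer $k$ with $(k+1)\min(\varepsilon/2,1/8)>b$. The function $t\mapsto\sigma(\alpha+\lambda_0t)$ is not a polynomial. By the Hahn–Banach theorem in Gaussian $L^1$, there is a function $|g|\le1$, orthogonal to all polynomials of degree at most $k$, with
$$
c_k=E\{g(G)\sigma(\alpha+\lambda_0G)\}>0.
$$
Let $u$ be a uniform unit vector in $\mathbb R^p$, and put $\beta=\lambda_0u$ and $\tau_\beta(x)=g(u^\top x)$. Then $\psi\ge c_k$.

Let $\Pi$ be the projection on the span of the reference covariates, and let $\mathcal D$ consist of the reference sample and $\Pi u$. The labels depend on $u$ only through $\Pi u$. Given $\mathcal D$, the vector $(I-\Pi)u$ is therefore uniform on a sphere in dimension $p-m$.

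Since $E|\Pi u|^2=m/p$, we have $|\Pi u|^2\le p^{-\varepsilon/2}$ with high probability. Two conditional draws then satisfy $|u^\top u'|\le p^{-\varepsilon/2}+p^{-1/8}$, except with probability $2\exp(-cp^{3/4})$. The Hermite expansion of $g$ gives
$$
|E_X(\tau_\beta\tau_{\beta'})|\le|u^\top u'|^{k+1}\le1/(2n)
$$
for large $p$. Lemma 4 now yields $\operatorname{err}(\hat\psi)\ge c_k/2$. ∎

### A.7 Proof of Corollary 1

The first row follows from Proposition 1 and (5), because $q$ is bounded below on $\mathcal M$ and $(p/n)^{1/2}=o(p^{-a})$. For the second row, $e_{\rm query}$ crosses $a$ at $\kappa=a^2/(\pi^2bJ)$, and the optimal error is nonincreasing in $m$. The deconvolved RSW estimator succeeds in polynomial time for every larger $\kappa$. Together with Theorem 1(a), this gives the third row. ∎
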